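# Coherent-Set Neurons as Minimum-Phase Filters Whose Horizons Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pughe-Sanford et al. model a sensory neuron as a rectified projection onto a singular function of the stochastic Koopman operator. We ask what such a neuron hides from the next neuron, and answer this for scalar observations of linear stochastic dynamics, including saddle points of any dimension. Rank the singular values outward from one, separately on each side. For a simple singular value of rank $k$, the predictive temporal filter is blind to exactly $k-1$ growing exponentials, at every forecast horizon. This extends the Adamyan–Arov–Krein zero count to the indefinite covariances of saddles. Rank-one filters are therefore causally invertible, and we show that they obey an exact composition law. If each neuron in a chain learns from its own input with horizon $\tau_\ell$, the last one computes the singular function of the stimulus at horizon $\sum_\ell\tau_\ell$, and the local singular values multiply. For stationary Gaussian stimuli, the law survives ON/OFF rectification and gives globally optimal coherent sets without backpropagation. We also find the long-horizon limits of the singular filters and determine when orthogonality to exponentials identifies a neuron as predictive.

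---

In the coherent-set model of sensory processing [1], a neuron filters its recent input with a singular vector of a whitened transition matrix and rectifies the result. Predictive neurons group stimuli by their futures, and retrospective neurons group them by their pasts. The model comes with an experimental test: a predictive filter should be orthogonal to a decaying exponential, and a retrospective filter to a growing one. The test was derived for a two-dimensional saddle in the limit of long horizons. It was also suggested in [1] that these neurons can be composed into hierarchies.

Both the test and the hierarchy depend on what a neuron discards. A growing exponential is a stimulus history that fades into the remote past. If a filter is orthogonal to it, no downstream circuit can detect it from that neuron's output.

We count these exponentials exactly. Their number is determined by the position of the singular value relative to one, whatever the dimension, the horizon or the number of unstable modes. In particular, the predictive filters whose singular values lie next to one discard nothing.

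Losing no information does not by itself make local learning optimal, because the next neuron learns from the future of its own input, which differs from the future of the stimulus. Nevertheless, the two learning problems turn out to be identical up to a shift of horizon. Thus $L$ neurons that each look one step ahead compute exactly what one neuron looking $L$ steps ahead would compute.

Section 1 covers earlier work, and Section 2 defines singular filters. Section 3 states the zero count, and Section 4 derives the composition law. Section 5 applies the results to temporal receptive fields. The remaining proofs are in the Supplement.

## 1 Related Work

Golkar et al. [2] obtained temporal filters as left eigenvectors, which are orthogonal to all but one mode of the dynamics. The extreme singular vectors approach such eigenvectors at long horizons [1]; see also [3]. Ding [4] treats saddles by conditioning on non-escape. This produces a stable process, whose scalar observations fall under the stable case of our results. We also treat the unconditioned, indefinite problem of [1], for all singular vectors and finite horizons. The contrast between minimum and maximum phase appears, for prediction-error filters, in the lattice model of the visual pathway [5].

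For stationary inputs, past–future canonical correlation analysis (CCA) is the singular value problem of a Hankel operator [6, 7]. In that case our zero count follows from the work of Adamyan, Arov and Krein [8], and we do not claim it as new. The new case is the saddle, where the covariance is indefinite and the count runs in two directions. Our proof uses ideas from Potapov's theory of $J$-contractions [9] and from inertia theorems for Lyapunov equations [10].

The closest precedent for the composition law is also in [8]: the ratio of a leading Schmidt pair is a unimodular symbol of the normalized Hankel operator. We know of no earlier statement of the law for cascades, and of no version for saddles. Layerwise self-supervised learning has been studied empirically in deep networks [11, 12] and in networks of rectified CCA units [13]. Here local and end-to-end learning agree exactly at every finite depth.

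## 2 Singular filters of a partially observed linear system

Consider a real system with a scalar observation,

$$
\mathbf x(t+1)=A\mathbf x(t)+\xi(t),\qquad y(t)=C\mathbf x(t), \tag{1}
$$

where $\xi$ is white noise with covariance $D\succeq0$. This includes sampled Ornstein–Uhlenbeck (OU) processes, autoregressive (AR) models and white observation noise. Assume that no two eigenvalues of $A$, equal or distinct, have product one. Then $\Sigma=A\Sigma A^\top+D$ has a unique solution, and we set $c(j)=CA^{|j|}\Sigma C^\top$.

For stable $A$, this is the autocovariance of $y$. At a saddle, $\Sigma$ is the indefinite matrix used in [1], an algebraic object rather than a sample covariance.

Write $\mathbb D$ for the open unit disk, $\mathbb T$ for the unit circle, $\mathcal P_d$ for the real polynomials of degree at most $d$, and $h^*(z)=h(1/z)$. The spectral density is

$$
w(z)=C(z-A)^{-1}D(z^{-1}-A^\top)^{-1}C^\top=w^*(z).
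$$

We assume $w>0$ on $\mathbb T$. This holds for AR models, and whenever $D\succ0$ and $C\ne0$.

Let $U$ be the set of unstable eigenvalues of $A$ that are poles of $w$. For rational $h$ without poles on $\mathbb T$, define

$$
\mathsf E[h]=\sum_{\zeta\in\Omega}\operatorname*{Res}_{z=\zeta}\frac{h\,w}{z},\qquad \Omega=(\mathbb D\setminus U^{-1})\cup U. \tag{2}
$$

Then $c(j)=\mathsf E[z^j]$ (Supplement, Section 1). The nonzero poles $p_1,\dots,p_n$ of $w$ in $\Omega$, listed with multiplicity, are the *modes* of the input. Let $n_u$ of them be unstable. Fejér–Riesz factorization gives

$$
w=\frac{\kappa\kappa^*}{\chi\chi^*},\qquad \chi(z)=\prod_i(z-p_i), \tag{3}
$$

where $\kappa$ is a real polynomial with no zeros in $\overline{\mathbb D}$ and $\kappa(p_i)\kappa(1/p_i)\neq0$.

A *filter* is a real rational function $f(z)=\sum_{j\ge0}f_jz^j$ with no poles in $\overline{\mathbb D}\cup U$. Its output is $\sum_jf_j\,y(t-j)$. Filters form an algebra $\mathcal A$. Appending a filter's recursion to the state gives another system of the form (1), with density $ff^*w$. Excluding poles in $U$ preserves the eigenvalue assumption.

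The covariance of two filtered pasts, and that of a filtered past with the filtered future $\sum_jg_j\,y(t+\tau+j)$, are

$$
\langle f,g\rangle=\mathsf E[fg^*],\qquad B_\tau(f,g)=\mathsf E[z^\tau fg].
$$

Both forms are symmetric. A nonzero $v\in\mathcal A$ is a *predictive singular filter* at horizon $\tau\ge1$ if, for some real $\mu\ne0$,

$$
B_\tau(v,g)=\mu\langle v,g\rangle\quad\text{for all }g\in\mathcal A. \tag{4}
$$

Equivalently,

$$
(z^\tau v-\mu v^*)\,w/z\quad\text{has no poles in }\Omega. \tag{5}
$$

Its singular value is $\lambda=|\mu|$, and its *retrospective* partner is the time reverse $v^*$.

For stable inputs, (4) is past–future CCA. For an AR($n$) model, stable or not, $v$ and $z^{n-1}v^*$ are polynomials. Their coefficients are the vectors $\mathbf v_i$ and $\mathbf u_i$ of [1] for lag vectors $\tau+n-1$ steps apart (Supplement, Section 2).

Let $V_\lambda$ be the span of the singular filters with singular value $\lambda$. Its dimension is the multiplicity of $\lambda$. The **rank** of $\lambda$ is one plus the number of singular values strictly between $\lambda$ and $1$, counted with multiplicity. A saddle has a rank-one value on each side of $1$, and the subdominant value of [1] is one of these two.

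## 3 Exponentials that a neuron cannot see

A filter $v$ responds to $y(t)=\zeta^{-t}$ with $v(\zeta)\zeta^{-t}$. Its zeros in $\mathbb D$ are therefore the growing exponentials to which it is blind. We include complex zeros, which represent growing oscillations, and zeros at the origin, which represent pure delays. A filter with no zeros in $\overline{\mathbb D}$ is called *minimum phase*.

**Theorem 1 (zero count).** *For every input and every horizon:*

*(a) There are finitely many singular values. None equals one, and exactly $n_u$ exceed one. Every singular filter satisfies $(1-\lambda^2)\langle v,v\rangle>0$.*

*(b) If $\lambda$ has rank $k$ and multiplicity $m$, then $V_\lambda=g\,\mathcal P_{m-1}$, where the filter $g$ has no zeros on $\mathbb T$ and exactly $k-1$ zeros in $\mathbb D$, counted with multiplicity.*

The proof is in the Supplement, Sections 2 and 3. For a simple singular value of rank $k$, the predictive filter is thus blind to exactly $k-1$ growing exponentials. Its retrospective partner is blind to exactly $k-1$ decaying ones.

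As an example, take AR(2) inputs, $\tau=1$ and $v=1+xz$. Condition (5) reads $p_i^2(1+xp_i)=\mu(p_i+x)$, with the following solutions.

| Modes | Equation for $x$ | $x$ | $\lambda$ | Rank | Zeros in $\mathbb D$ |
|---|---|---|---|---|---|
| $1/2,\ 1/4$ | $14x^2+27x+4=0$ | $-0.162$ | $0.68$ | 1 | 0 |
| | | $-1.767$ | $0.02$ | 2 | 1 |
| $2,\ 1/4$ | $73x^2+54x+8=0$ | $-0.205$ | $1.32$ | 1 | 0 |
| | | $-0.535$ | $0.19$ | 1 | 0 |

The two inputs have proportional spectral densities but different zero counts. The saddle case therefore cannot be read off from the stationary theory of the same density.

At long horizons the zeros can also be located.

**Theorem 2 (long horizons).** *Suppose $|p_1|>\dots>|p_n|$. For large $\tau$ there are exactly $n$ singular values $\lambda_1>\dots>\lambda_n$, all simple. Each ratio $\lambda_j/|p_j|^\tau$ has a positive limit and, after scaling,*

$$
v_j(z)\longrightarrow\frac1{\kappa(z)}\prod_{i<j}(z-p_i)\prod_{i>j}(1-p_iz). \tag{6}
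$$

The proof is in the Supplement, Section 4. The polynomial in (6) annihilates the modes $p_i^t$ with $i>j$ and the *time reverses* of the modes with $i<j$. Only for $j=1$ is it the eigenvector filter of [1, 2]. This describes, for scalar inputs, how the two-dimensional picture of [1] changes in higher dimensions. For every $j$, the output density tends to $1/((z-p_j)(z^{-1}-p_j))$, that of a single mode.

## 4 Horizons add along a chain of neurons

Let a second neuron receive the output of the first and learn from that signal alone.

**Theorem 3 (composition law).** *Let $v$ be a minimum-phase singular filter at horizon $\tau$, with singular value $\lambda$. For every $s\ge1$, the map $f\mapsto fv$ is a bijection from the singular filters of the output at horizon $s$ onto those of the input at horizon $\tau+s$. It multiplies singular values by $\lambda$ and preserves their multiplicity, their side of one and their rank.*

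*Proof.* At each $p\in U$ the density has a pole, so (5) gives $p^\tau v(p)=\mu v(1/p)$. The right side is nonzero because $v$ is minimum phase. Hence $v$ has no zeros in $\overline{\mathbb D}\cup U$ and is invertible in $\mathcal A$. Moreover, the output density $vv^*w$ has the same set $U$.

Mark the forms of the output with primes. Then $\langle f,g\rangle'=\langle fv,gv\rangle$. Applying (4) to the test filter $z^sfgv$ gives

$$
B'_s(f,g)=\mathsf E[z^sfg\,vv^*]=\langle v,z^sfgv\rangle=\frac{B_\tau(v,z^sfgv)}{\mu}=\frac{B_{\tau+s}(fv,gv)}{\mu}. \tag{7}
$$

Since $gv$ ranges over all of $\mathcal A$, this proves the bijection and the scaling. By Theorem 1(a), the side of a singular value is determined by the sign of $\langle f,f\rangle'=\langle fv,fv\rangle$, so it is preserved. Scaling preserves the order on each side, and hence the rank. ∎

Fix a side of one. Let $\lambda(T)$ be the rank-one singular value of the stimulus on that side at horizon $T$, and let $v_T$ be its filter.

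**Corollary 4 (chains).** *Let neuron $\ell=1,\dots,L$ apply the rank-one singular filter $v^{(\ell)}$ of its own input, on the chosen side, with horizon $\tau_\ell$ and singular value $\lambda^{(\ell)}$. Put $T_\ell=\tau_1+\dots+\tau_\ell$, and suppose each $\lambda(T_\ell)$ exists and is simple. Then*

$$
v^{(L)}\cdots v^{(1)}\propto v_{T_L},\qquad \lambda^{(L)}\cdots\lambda^{(1)}=\lambda(T_L). \tag{8}
$$

*Proof.* By Theorem 1, $v_{T_{\ell-1}}$ is minimum phase. Apply Theorem 3 to it with $s=\tau_\ell$, and induct on $\ell$. ∎

Ties only change the bookkeeping. If a rank-one value has multiplicity $m$, its generator $g$ is a minimum-phase singular filter at horizon $\tau+m-1$ (Supplement, Section 3). Theorem 3 then applies with that horizon.

Rank one, on the other hand, is necessary. A filter of higher rank has a zero in $\mathbb D$, and no downstream filter can remove it to produce $v_T$.

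The choice of learning objective also matters. For $y(t)=\epsilon(t)+\frac14\epsilon(t-1)+\frac12\epsilon(t-2)$ with white $\epsilon$, the one-step least-squares forecast is $\frac14\epsilon(t)+\frac12\epsilon(t-1)$. Its filter vanishes at $z=-\frac12$. No causal filter can turn it into the two-step forecast $\frac12\epsilon(t)$, so least-squares forecasters do not compose in general.

For Gaussian stimuli the law holds with rectification, and the chain is optimal even among nonlinear detectors.

**Corollary 5 (ON/OFF chains).** *In Corollary 4, let the stimulus be stable, stationary and Gaussian. Let stage $\ell$ transmit the two signals $\max(\pm y_\ell,0)$. Let the next stage choose, among all centered square-integrable functions of their past, the one most correlated with a function of their future at horizon $\tau_{\ell+1}$. Then the outputs $y_\ell$ are, up to scale, those of the linear chain.*

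*Moreover, consider events $\mathcal E_-$ in the stimulus past up to time $t$ and $\mathcal E_+$ in its future from time $t+T_L$, each of probability $1/2$. Then*

$$
\max\ \mathbb P[\mathcal E_+\mid\mathcal E_-]=\frac12+\frac1\pi\arcsin\big(\lambda^{(1)}\cdots\lambda^{(L)}\big), \tag{9}
$$

*and the maximum is attained with $\mathcal E_-=\{y_L(t)>0\}$.*

This combines (8) with classical Gaussian inequalities [14, 15]; see the Supplement, Section 5. That section also extends the composition law to stationary inputs with non-rational spectra, provided the leading canonical filter exists and is unique.

## 5 A zero-counting perspective on neurophysiology

The following are consequences of the model. We have not reanalyzed recordings.

### 5.1 Predictive and retrospective receptive fields

For simple singular values of rank one, Theorem 1 justifies the orthogonality test of [1] in every dimension and at every horizon. A predictive filter is never orthogonal to a growing exponential, and a retrospective filter is never orthogonal to a decaying one.

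About a third of the olfactory bulb cells analyzed in [1] were orthogonal to both kinds, which was attributed to higher-dimensional dynamics. Theorem 1 shows that dimension alone cannot produce this pattern. Within the model, such cells must use a singular value that is multiple or has rank at least two.

Without a restriction on rank, the test can fail. The second filter in our table is predictive, yet the only exponential orthogonal to it is the growing one, $1.767^{\,t}$. In fact, no test based on filter shape alone can succeed.

**Proposition 6.** *Fix $\tau\ge1$ and any real filter of length $n$ whose first and last coefficients are nonzero. At horizon $\tau$, it is a predictive singular filter of one stable AR($n$) stimulus and a retrospective singular filter of another.*

The proof is in the Supplement, Section 4.

### 5.2 Depth along a sensory pathway

Corollary 4 predicts that the effective horizon grows linearly along a pathway of neurons with identical local horizons $s$. It also predicts that the canonical correlation measured at stage $\ell\ge2$ equals $\lambda(T_\ell)/\lambda(T_{\ell-1})$, which can be computed from the stimulus alone.

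Under the hypothesis of Theorem 2, deep stages approach simple relays, since $v_{T+s}/v_T\to1$ after scaling. For a stable stimulus, their output approaches a one-dimensional OU process with the slowest time constant of the stimulus.

## 6 Discussion

The rank of a singular value determines what a coherent-set neuron hides from its targets. At rank one the filter is causally invertible, and the downstream learning problem is the original one at a longer horizon. Both facts persist at saddle points when rank is measured outward from one.

**Open issues:**

*(i) Finite windows.* For an AR($n$) stimulus, the downstream filter $v_{T+s}/v_T$ needs at most $n$ feedforward and $n-1$ feedback coefficients. CCA on truncated windows is a different problem, and the zero count can fail for it. For $y(t)=\epsilon(t)+\frac12\epsilon(t-3)$, with $\tau=1$ and windows of length two, the leading filter is $z$. We have not bounded the resulting error in (8).

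*(ii) Several channels.* A scalar input is essential. Take two independent channels with singular values $2^{-\tau}$ and $\gamma\,0.9^\tau$, where observation noise makes $\gamma$ small. A neuron with $\tau=1$ discards the second channel, which dominates at long horizons. It is open which populations of neurons obey an exact composition law.

*(iii) Binary outputs.* Corollary 5 uses graded ON and OFF signals. It does not cover chains that transmit only signs.

---

# Supplement

## 1 The covariance functional

We use three elementary facts.

First, for each $\zeta$ on the Riemann sphere off $\mathbb T$, exactly one of $\zeta$ and $1/\zeta$ lies in $\Omega$.

Second, the residue theorem and the substitution $z\mapsto1/z$ turn (2) into

$$
\mathsf E[h]=\frac1{2\pi}\int_0^{2\pi}(hw)(e^{i\theta})\,d\theta+\sum_{p\in U}\operatorname*{Res}_{z=p}\frac{(h+h^*)w}{z}. \tag{S1}
$$

Thus $\mathsf E[h^*]=\mathsf E[h]$. Also, $\mathsf E[rr^*]>0$ for any nonzero real rational $r$, without poles on $\mathbb T$, such that $rr^*w$ has no poles in $U$.

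Third,

$$
\mathsf E[hg]=0\ \text{ for all }g\in\mathcal A\quad\Longleftrightarrow\quad hw/z\text{ has no poles in }\Omega. \tag{S2}
$$

Indeed, filters have no poles in $\Omega$, and polynomials detect every nonzero principal part by Hermite interpolation. This gives the equivalence of (4) and (5).

To identify $\mathsf E$ with the covariance, substitute $D=\Sigma-A\Sigma A^\top$ into the definition of $w$:

$$
w/z=C(z-A)^{-1}\Sigma C^\top+C\Sigma A^\top(1-zA^\top)^{-1}C^\top.
$$

By the eigenvalue assumption, the two terms have disjoint sets of poles. Those of the first lie in $\Omega$, and those of the second do not. Hence $\mathsf E[z^j]=CA^j\Sigma C^\top$ for $j\ge0$, and symmetry covers $j<0$.

## 2 The singular spectrum

### 2.1 Reduction to finite dimension

Let $d=\deg\kappa$, and put

$$
\chi_1=z^d\chi,\qquad \tilde\chi=z^n\chi^*=\prod_i(1-p_iz),\qquad \mathcal S=\kappa^{-1}\mathcal P_{n+d-1}.
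$$

The polynomial $\tilde\chi$ has no zeros in $\Omega$, all zeros of $\chi_1$ lie in $\Omega$, and $\kappa$ is invertible in $\mathcal A$. Hermite interpolation gives $\mathcal A=\mathcal S\oplus\chi_1\mathcal A$.

For $q\in\mathcal A$ and $r\in\mathcal P_{n+d-1}$,

$$
\langle q/\kappa,r/\kappa\rangle=\sum_{\Omega}\operatorname{Res}\frac{q\cdot z^{n+d-1}r^*}{\chi_1\tilde\chi}.
$$

This vanishes for $q\in\chi_1\mathcal A$, so the two summands are orthogonal. If it vanishes for all $q$, then $\chi_1$ divides the polynomial $z^{n+d-1}r^*$ of smaller degree, so $r=0$. The form is therefore nondegenerate on $\mathcal S$. By (S1), it is positive definite on $\chi_1\mathcal A$.

The function $z^{\tau-1}\chi_1w=z^{\tau+n-1}\kappa\,(z^d\kappa^*)/\tilde\chi$ has no poles in $\Omega$. Hence $B_\tau$ vanishes when either argument lies in $\chi_1\mathcal A$. It follows that there is a unique linear map $M:\mathcal A\to\mathcal S$ with

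$$
B_\tau(f,g)=\langle Mf,g\rangle=\langle f,Mg\rangle.
$$

It vanishes on $\chi_1\mathcal A$. The singular filters are its eigenvectors with nonzero eigenvalue.

For an AR($n$) model, $\mathcal S=\mathcal P_{n-1}$. Let $A$ be the companion matrix, let $J$ reverse coordinates, and put $N=\tau+n-1$. The two forms have matrices $\Sigma=J\Sigma J$ and $\Sigma(A^\top)^NJ=JA^N\Sigma$. These identities express stationarity for stable models, and they extend to the others because they are rational in the AR coefficients. Thus $M=(A^\top)^NJ$, and

$$
M^2=(A^\top)^N\Sigma^{-1}A^N\Sigma,\qquad JM^2J=\Sigma^{-1}A^N\Sigma(A^\top)^N.
$$

These are the forward–backward and backward–forward matrices of [1].

### 2.2 Two inequalities

**Lemma S1.** *For every nonzero $f\in\mathcal A$,*

$$
\langle M(zf),M(zf)\rangle\le\langle Mf,Mf\rangle<\langle f,f\rangle.
$$

*Proof.* For the second inequality, put $r=z^\tau f-(Mf)^*$. It is nonzero, because its first term has only positive Fourier frequencies and its second only nonpositive ones. We have $\mathsf E[rg]=0$ for all $g\in\mathcal A$, so $rw$ has no poles in $U$ by (S2). Neither does $r^*=z^{-\tau}f^*-Mf$. Therefore (S1) gives

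$$
0<\mathsf E[rr^*]=\langle f,f\rangle-2B_\tau(f,Mf)+\langle Mf,Mf\rangle=\langle f,f\rangle-\langle Mf,Mf\rangle.
$$

For the first inequality, let $e=\tilde\chi/\kappa$. Since $e^*w=\kappa/\tilde\chi$, we have $\langle h,e\rangle=\kappa(0)h(0)$ for all $h\in\mathcal A$. In particular, $\langle e,e\rangle=1$ and $e\perp z\mathcal A$. Define

$$
Zh=\frac{h-\langle h,e\rangle e}{z}\in\mathcal A.
$$

Multiplication by $z$ preserves $\langle\cdot,\cdot\rangle$, so

$$
\langle Zh,g\rangle=\langle h,zg\rangle,\qquad \langle Zh,Zh\rangle=\langle h,h\rangle-\langle h,e\rangle^2. \tag{S3}
$$

Since $B_\tau(zf,g)=B_\tau(f,zg)$, nondegeneracy gives $M(zf)=ZMf$. The inequality now follows from (S3). ∎

### 2.3 Proof of Theorem 1(a)

For $\lambda>0$, define

$$
Q_\lambda(f,g)=\lambda^2\langle f,g\rangle-\langle Mf,Mg\rangle.
$$

By Lemma S1, $Q_1$ is positive definite. Since $M$ is symmetric for $Q_1$, the space $\mathcal S$ has a $Q_1$-orthonormal basis of eigenvectors $v_i$ with real eigenvalues $\mu_i$. Then $(1-\mu_i^2)\langle v_i,v_j\rangle=\delta_{ij}$. In particular $|\mu_i|\ne1$, and

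$$
Q_\lambda(v_i,v_j)=\delta_{ij}\,\frac{\lambda^2-\mu_i^2}{1-\mu_i^2}. \tag{S4}
$$

Every singular filter satisfies $(1-\lambda^2)\langle v,v\rangle=Q_1(v,v)>0$.

The number of $|\mu_i|>1$ equals the number of negative squares of $\langle\cdot,\cdot\rangle$. This is at most $n_u$, because by (S1) the form is positive on the multiples of $\prod_{|p_i|>1}(z-p_i)$, a subspace of codimension $n_u$.

For the reverse bound, consider the $n_u$-dimensional space of filters $h=e\varphi$ with

$$
\varphi\in\mathcal P_{n_u-1}\Big/\prod_{|p_i|>1}(1-p_iz).
$$

On this space $Z$ acts by $\varphi\mapsto(\varphi-\varphi(0))/z$, and its eigenvalues are the unstable modes. By (S3), $\langle h,h\rangle\le\langle Z^{-j}h,Z^{-j}h\rangle\to0$ as $j\to\infty$. A nondegenerate form that is nonpositive on an $n_u$-dimensional space has at least $n_u$ negative squares. ∎

## 3 Proof of the zero count

Let $\lambda$ have rank $k$ and multiplicity $m$.

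### 3.1 Structure of the singular space

Choose a basis $v_1,\dots,v_m$ of $V_\lambda$ with $Mv_i=\varepsilon_i\lambda v_i$ and $\varepsilon_i=\pm1$. By (5), the functions

$$
F_i=(z^\tau v_i-\varepsilon_i\lambda v_i^*)\,w/z
$$

have no poles in $\Omega$. Hence

$$
h=\lambda^{-1}z\,(v_jF_i-v_iF_j)=(\varepsilon_jv_iv_j^*-\varepsilon_iv_jv_i^*)\,w
$$

has no poles in $\Omega\cup\mathbb T$ and vanishes at $0$. Since $h^*=-\varepsilon_i\varepsilon_jh$, it has no poles anywhere on the Riemann sphere, so $h=0$. Thus $\varepsilon_iv_i^*/v_i$ does not depend on $i$.

Write $v_i=gq_i$, where the $q_i$ are real polynomials with no common zero. By Bézout's identity, $g\in\mathcal A$. Let $\ell=\max_i\deg q_i$. The polynomials $z^\ell q_i^*$ also have no common zero.

The ratio $\varepsilon=\varepsilon_iz^\ell q_i^*/q_i$ does not depend on $i$. By Bézout's identity, both it and its reciprocal are polynomials, so it is constant. Since $\varepsilon\varepsilon^*=1$, we have $\varepsilon=\pm1$. It follows that $F_i=q_iF$, where

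$$
F=(z^\tau g-\varepsilon\lambda z^{-\ell}g^*)\,w/z. \tag{S5}
$$

By Bézout's identity again, $F$ has no poles in $\Omega$.

Conversely, suppose an expression of the form (S5) has no poles in $\Omega$. Then $gq$ satisfies (5), with $\mu=\pm\varepsilon\lambda$, for every $q\in\mathcal P_\ell$ with $z^\ell q^*=\pm q$. Such $q$ span $\mathcal P_\ell$, so $g\mathcal P_\ell\subseteq V_\lambda$. We conclude that $V_\lambda=g\mathcal P_\ell$ and $\ell=m-1$. Multiplying (S5) by $z^\ell$ also shows that $g$ is a singular filter at horizon $\tau+m-1$.

Suppose $g$ vanishes at some $\zeta\in\mathbb T$, and let $\delta$ be the real minimal polynomial of $\zeta$. Since $\delta^*=\pm z^{-\deg\delta}\delta$, the function $F/\delta$ has the form (S5), with $g/\delta$ in place of $g$ and $\ell+\deg\delta$ in place of $\ell$. It has no poles in $\Omega$. The converse above gives $\dim V_\lambda>m$, a contradiction. So $g$ has no zeros on $\mathbb T$.

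### 3.2 Counting the zeros in the disk

Write $Q(f)=Q_\lambda(f,f)$. The diagonal entry in (S4) is negative exactly when $|\mu_i|$ lies strictly between $\lambda$ and $1$. On the orthogonal summand $\chi_1\mathcal A$, the form $Q$ is positive. Thus $Q$ has exactly $k-1$ negative squares, and its kernel is $V_\lambda$. Together with Lemma S1, this gives

$$
Q(f)\le Q(zf),\qquad Q(f+v)=Q(f)\quad\text{for }v\in V_\lambda. \tag{S6}
$$

Factor $g=bg_0$, where the monic polynomial $b$, of degree $\nu$, collects the zeros of $g$ in $\mathbb D$.

*Upper bound.* For $r\in\mathcal P_{\nu-1}$, let $Rr$ be the remainder of $zr$ modulo $b$. The eigenvalues of $R$ are the zeros of $b$, so $R^j\to0$. The filters $zg_0r$ and $g_0Rr$ differ by a scalar multiple of $g$. By (S6),

$$
Q(g_0r)\le Q(g_0Rr)\le\dots\le Q(g_0R^jr)\to0.
$$

Hence $Q\le0$ on $g_0\mathcal P_{\nu-1}\oplus V_\lambda$, which has dimension $\nu+m$. Any nonpositive subspace has dimension at most $k-1+m$, so $\nu\le k-1$.

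*Lower bound.* Let $f\in b\mathcal A$. Write $f=br/a$ and $g=bq/a$, where the polynomial $a$ has no zeros in $\overline{\mathbb D}\cup U$ and $r,q\in\mathcal P_N$ for some $N$. The polynomial $q$ has no zeros in $\overline{\mathbb D}$. On $\mathcal P_N$ define

$$
Sr=\frac{r-r(0)\,q/q(0)}{z}.
$$

The Taylor series of $(S^jr)/q$ is the $j$-fold backward shift of that of $r/q$. The latter has radius of convergence greater than one, so $S^jr\to0$. The filters $z\,b(Sr)/a$ and $br/a$ differ by a scalar multiple of $g$. By (S6),

$$
Q(f)\ge Q\big(b(Sr)/a\big)\ge\dots\ge Q\big(b(S^jr)/a\big)\to0.
$$

Hence $Q\ge0$ on $b\mathcal A$, which has codimension $\nu$. So $k-1\le\nu$.

Both limits were taken in fixed finite-dimensional spaces, where $Q$ is continuous. This proves Theorem 1(b). ∎

## 4 Location of the zeros

### 4.1 Proof of Theorem 2

By Section 2.1, every singular filter has the form $q/\kappa$ with $q$ a polynomial. The function in (5) is then

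$$
\frac{z^{n-1}(z^\tau q\kappa^*-\mu q^*\kappa)}{\chi\tilde\chi}.
$$

For $\tau\ge\deg\kappa$, it is regular at $0$ exactly when $q\in\mathcal P_{n-1}$. Regularity at the modes means

$$
p_i^\tau\alpha_i\,q(p_i)=\mu\,q(1/p_i),\qquad \alpha_i=\frac{\kappa(1/p_i)}{\kappa(p_i)}\ne0,\qquad i=1,\dots,n. \tag{S7}
$$

The determinant of this linear system for $q$ is a polynomial of degree $n$ in $\mu$.

Fix $j$ and put $\mu=p_j^\tau x$. Divide equation $i$ by $p_i^\tau$ if $i\le j$, and by $p_j^\tau$ otherwise. As $\tau\to\infty$, the system converges to

$$
\alpha_iq(p_i)=0\ \ (i<j),\qquad \alpha_jq(p_j)=x\,q(1/p_j),\qquad x\,q(1/p_i)=0\ \ (i>j).
$$

Up to a nonzero constant, its determinant is $x^{n-j}(\alpha_j\Delta_1-x\Delta_2)$, where $\Delta_1$ and $\Delta_2$ are Vandermonde determinants. They are nonzero because the $2n$ points $p_i^{\pm1}$ are distinct. So the limiting determinant has a simple nonzero root $x_j$.

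By Hurwitz's theorem, the determinant of (S7) has a root $\mu_j=p_j^\tau(x_j+o(1))$. For large $\tau$, these $n$ roots have distinct moduli, so they are real and exhaust the roots. At $x=x_j$, the null space of the limiting system is spanned by the polynomial in (6). The normalized solutions therefore converge to it, up to sign. ∎

### 4.2 Proof of Proposition 6

Let $\deg v=n-1$ and $\tilde v=z^{n-1}v^*$, so that $\tilde v(0)\ne0$. For a stable AR($n$) model, (5) says that $\chi$ divides

$$
G=z^{\tau+n-1}v-\mu\tilde v.
$$

Choose a small real $x\ne0$ with $v(x)\neq0$, and set $\mu=x^{\tau+n-1}v(x)/\tilde v(x)$. Then $\mu\ne0$, and $\mu\to0$ as $x\to0$. By Hurwitz's theorem, $G$ has at least $n$ zeros in $\mathbb D$ when $x$ is small. None of them is zero, and the real number $x$ is among them.

We can therefore choose $n$ of these zeros closed under conjugation. They define a stable real $\chi$ for which $v$ is predictive. Applying the same construction to $\tilde v$ gives a stimulus for which $v$ is retrospective. ∎

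## 5 Rectified chains and general stationary inputs

### 5.1 Proof of Corollary 5

Consider any stable stationary Gaussian input and any horizon. Let $(X_i,Y_i)$ be its finitely many standardized canonical pairs, with correlations $1>\lambda_1\ge\lambda_2\ge\dots>0$. By Section 2, the part of the linear past orthogonal to all $X_i$ is orthogonal to the entire future. The same holds with past and future exchanged. Orthogonal Gaussian subspaces are independent. Hence, for square-integrable functions $\phi$ of the past and $\psi$ of the future,

$$
\mathbb E[\phi\psi]=\mathbb E\big[\,\mathbb E(\phi\mid X)\,\mathbb E(\psi\mid Y)\,\big]. \tag{S8}
$$

In the Hermite basis, conditional expectation from $Y$ to $X$ is diagonal, with entries $\prod_i\lambda_i^{a_i}$ for integers $a_i\ge0$. If $\lambda_1$ is simple, $X_1$ is therefore the unique centered maximizer of the correlation, up to scale; compare [14].

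At each time, the pair $\max(\pm y_\ell,0)$ determines $y_\ell$ and conversely. By induction, every stage receives a signal equivalent to a Gaussian one and chooses the linear output of Corollary 4. The required simplicity at each stage follows from Theorem 3.

For (9), we use Borell's inequality [15]. If $X$ and $X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$, then sets $K,K'$ of Gaussian measure $1/2$ satisfy

$$
\mathbb P[X\in K,\ X'\in K']\le\frac14+\frac{\arcsin\rho}{2\pi}.
$$

The bound extends to $[0,1]$-valued functions of mean $1/2$, because with either function fixed, an optimal choice of the other is an indicator.

Take the canonical pairs of the stimulus at horizon $T_L$, and let $\rho=\lambda_1$. Realize $Y_i$ as $(\lambda_i/\rho)X_i'$ plus independent Gaussian noise. Apply (S8) to the indicators of $\mathcal E_\pm$, average the second factor over that noise, and use Borell's inequality. This gives

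$$
\mathbb P[\mathcal E_+\mid\mathcal E_-]\le\frac12+\frac{\arcsin\lambda_1}{\pi},
$$

with equality for $\{X_1>0\}$ and $\{Y_1>0\}$. By (8), $X_1\propto y_L(t)$ and $\lambda_1=\prod_\ell\lambda^{(\ell)}$. ∎

### 5.2 Non-rational spectra

**Proposition S2.** *Let $y$ be second-order stationary with spectral density $w$, where $\log w$ is integrable. Take as filters the closure $\mathcal H$ of the real polynomials in $L^2(w)$. Suppose the largest canonical correlation $\lambda$ at horizon $\tau$ is positive and is attained by a past filter $v$ that is unique up to scale. Then $f\mapsto fv$ is a unitary map from the filter space of the output onto $\mathcal H$, and (7) holds with $\mu=\pm\lambda$.*

*Proof.* The bounded symmetric form $B_\tau$ defines a self-adjoint operator $M$ on $\mathcal H$. By hypothesis, $v$ spans the top eigenspace of $M^2$, so $Mv=\pm\lambda v$.

Write $w=|h|^2$ with $h$ outer, so that $\mathcal H=H^2/h$, where all functions have real Taylor coefficients. Let $\theta$ be the inner factor of $vh$. The filters $v/\theta$ and $\theta v$ have the same norm as $v$, and

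$$
B_\tau(v/\theta,\theta v)=B_\tau(v,v).
$$

So $v/\theta$ is also a maximizer, and uniqueness forces $\theta$ to be constant. Thus $vh$ is outer. By Beurling's theorem, the polynomial multiples of $v$ are dense in $\mathcal H$.

The computation (7) is valid for polynomials $f$ and $g$. The resulting identity $B'_s(f,g)=B_{\tau+s}(fv,gv)/\mu$ and the isometry $f\mapsto fv$ extend by continuity. ∎
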